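# The Price of Few Migrations in Self-Adjusting Hypercubic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Huq and Ghosh (2019) proposed DyHypes, a randomized algorithm that rearranges an $n$-node hypercube so that its routing cost follows a working set bound for pairwise communication. A request may cause DyHypes to relocate about as many nodes as its working set contains, which can be $\Theta(n)$. This paper determines how much of that movement is needed. Consider randomized online algorithms that face an oblivious adversary and make $\mu$ node migrations per request, amortized and in expectation. For $\log^6 n\le\mu\le n$, we prove that the best possible ratio of expected routing cost to the working set bound is

$$\Theta\left(\min\left\{\log\log n,\ \frac{\log n}{\log\mu}\right\}\right).$$

A constant ratio therefore requires $n^{\Omega(1)}$ migrations per request, while a ratio of $O(\log\log n)$ requires only polylogarithmically many. The latter ratio cannot be reached with $o(\log n/\log\log n)$ migrations per request. The lower bounds hold even with centralized control and unlimited memory. The upper bounds use centralized control and do not count control messages.

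## 1 Introduction

A self-adjusting network moves communicating nodes toward each other. In a hypercube every position is occupied, so a node can move only by displacing another node, which has partners of its own.

Huq and Ghosh [1, 2] introduced a benchmark for this setting. The *working set number* $T$ of a request is the size of its connected component in the graph of all requests made since the same pair last communicated. The goal is to route the request in $O(\log T)$ hops. For DyHypes they report this routing cost, amortized and in expectation, together with $O(T)$ amortized messages per request [1]. The transformation takes few parallel rounds, but its total work can be exponential in the routing cost.

This gap disappears when all requests involve one server. There, $O(\log T)$ moves per request suffice, both in hypercubes [1] and in the push-down trees of Avin, Mondal and Schmid [3]. We ask whether general communication can be served with comparably little movement.

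We show that it cannot if the routing cost must stay within a constant factor of the working set bound. If a factor of $O(\log\log n)$ is allowed, polylogarithmically many migrations suffice. Raising the budget from $\log^6 n$ all the way to $n^{1/\log\log n}$ then gains only a constant factor. Table 1 gives the details.

| Migrations per request | Best routing cost factor to the working set bound |
|---|---|
| $2\le\mu\le\log n$ | $\Omega(\log n/(\mu+\log\log n))$ (lower bound only) |
| $\log^6 n\le\mu\le n^{1/\log\log n}$ | $\Theta(\log\log n)$ |
| $n^{1/\log\log n}\le\mu\le n$ | $\Theta(\log n/\log\mu)$ |

*Table 1: Results for centralized randomized online algorithms against an oblivious adversary.*

A $\log\log n$ factor also appears in [1], where it comes from the volume of Hamming balls. Ours is unrelated. It is the cost of learning which recent partners will not communicate again soon.

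Working set theorems are also known for skip graphs [2] and skip list networks [4], whose shapes can change. For fixed topologies, pairwise requests have been studied on lines [5], on stars [6], and in balanced partitioning [7, 8]. Those papers compare against an offline optimum, and to our knowledge they do not yield the bounds proved here.

### 1.1 Our Contributions

1. We prove two lower bounds on the routing cost of any randomized online algorithm with a migration budget (Theorems 1 and 2).
2. We give a centralized algorithm, SoftHypes. Against an oblivious adversary, its expected routing cost is $O(\log\log n)$ times the working set bound, with at most $\log^6 n$ amortized expected migrations per request (Theorem 3).
3. We give a simpler algorithm for large budgets, which completes the trade-off for $\log^6 n\le\mu\le n$ (Theorem 4).

## 2 Model and Definitions

There are $n=2^N$ nodes, and $n$ is assumed sufficiently large. We write $\log$ for the binary logarithm. A *configuration* is a bijection from the nodes to the positions $\{0,1\}^N$. The Hamming distance between the positions of $u$ and $v$ is $d(u,v)$.

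**Definition (*Subtree, Tree Distance*).** Number the coordinates $1,\dots,N$. A *subtree of height $b$* is a set of $2^b$ positions obtained by fixing coordinates $b+1,\dots,N$. The *tree distance* $d_{Tree}(u,v)$ is the least height of a subtree containing both nodes. Thus $d\le d_{Tree}$.

We prove lower bounds for $d$ and upper bounds for $d_{Tree}$, so all results hold for both distances.

### 2.1 Self-Adjusting Model

The input is a sequence $\sigma=(\sigma_1,\dots,\sigma_m)$ of unordered pairs of distinct nodes. It is fixed independently of the algorithm's random choices. When $\sigma_t=\{u,v\}$ is revealed, the algorithm pays the *routing cost* $d(u,v)$ in its current configuration. It then chooses a new configuration. Each node whose position changes counts as one *migration*. Computation, memory and control messages are not charged.

The model of [1] also requires $u$ and $v$ to end up in a subtree of size two. Our lower bounds do not need this requirement, and our algorithms can satisfy it (Section 6).

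## 3 Working Set Bound and Lower Bounds

Let $G[s,t]$ be the graph with edges $\sigma_s,\dots,\sigma_t$.

**Definition (*Working Set Number* [1, 2]).** Suppose the pair $\sigma_t$ was last requested at time $s<t$. We call $G[s,t-1]$ the *window* of request $t$. The number $T_t$ is the number of nodes in the component of the window that contains $\sigma_t$. If the pair has not been requested before, then $T_t=n$.

**Definition (*Working Set Bound*).** Request $t$ has *weight* $\lceil\log T_t\rceil$, which lies between $1$ and $N$. The sum of the weights is $WS(\sigma)$.

**Definition (*$(R,\mu)$-Algorithm*).** An online algorithm is an $(R,\mu)$-algorithm if there is a number $\beta$, independent of $\sigma$, such that for every $\sigma$,

$$\mathbb E[\text{routing cost}]\le R\cdot WS(\sigma)+\beta,\qquad \mathbb E[\text{migrations}]\le\mu m+\beta .$$

Our convention for first requests is that of [2]. The convention of [1] changes $WS$ by at most $n^2N$ in total, which is absorbed by $\beta$. Repeating a single pair shows that always $R\ge1$.

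**Lemma 1 (Distance Lemma).** *Fix a configuration and a node $x$. If $y$ is uniform in a set of at least $n/(2N)$ nodes, then $\mathbb E\,d(x,y)\ge N/5$.*

*Proof.* By Hoeffding's inequality, at most $ne^{-N/8}$ positions are within distance $N/4$ of $x$. So $d(x,y)>N/4$ with probability $1-o(1)$. ∎

Both lower bounds use a random input made of many *phases*. We average the two guarantees of an $(R,\mu)$-algorithm over this input and let the number of phases tend to infinity. The term $\beta$ and the weight of the first phase then become negligible.

**Theorem 1 (Migration Theorem).** *For $2\le\mu\le n$, every $(R,\mu)$-algorithm has $R=\Omega(\min\{\log\log n,\ \log n/\log\mu\})$.*

*Proof Idea.* We join two distant stars by a path. The stars are too large to move, so the path has total length $\Omega(N)$. Random requests along the path make the algorithm pay this length $\Omega(\log N)$ times before all edges have been seen, as in the lower bound for randomized paging [9]. We stop one edge short. The unrequested edge keeps the two stars out of each other's later working sets.

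*Proof.* Since $R\ge1$, we may assume $\mu\le n^{1/3}$. Put

$$r=\lceil N^{1/3}\rceil,\qquad k=\lceil\mu\rceil N,\qquad h=4\left\lfloor \frac{n}{4k(r+3)}\right\rfloor .$$

Take $h$ stars, each consisting of a *hub* and $k$ leaves. Take also $hk/4$ *connectors*, each a path $w_0,\dots,w_r$ with edges $f_j=\{w_{j-1},w_j\}$. All of these are disjoint. They use at most $hk(r+3)\le n$ nodes, and $hk\ge n/N$. A phase has three parts.

**P1.** For each connector in turn, request its edges in the order $f_1,f_r,f_2,f_{r-1},\dots$.

**P2.** Request every star edge.

**P3.** For each connector, in the same order as in P1, play one *round*:

- Choose distinct hubs $a,a'$ uniformly among those chosen fewer than $k$ times in this phase. Request the *attaching edges* $\{a,w_0\}$ and $\{w_r,a'\}$.
- Make independent *tests*. A test requests one of $r+4$ equally likely options: each of the $r$ connector edges, each of the two attaching edges, a uniform star edge of $a$, or a uniform star edge of $a'$. Stop as soon as $r-1$ distinct connector edges have been tested.
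- Request those $r-1$ edges once more. Call the remaining connector edge the *gap*.

Let $S$ be the number of tests in a round, and let $H_r$ be the $r$-th harmonic number. The variable $S$ is a sum of independent geometric variables with means $(r+4)/i$, for $2\le i\le r$. Hence

$$\mathbb ES=(r+4)(H_r-1),\qquad \mathbb ES^2\le2(\mathbb ES)^2 .$$

Including its share of P1 and P2, a round accounts for $O(r\log r)=o(N)$ requests in expectation.

*The working set bound.* Consider a request in P1 for an edge that was not a gap in the previous phase. Its window starts in the last step of that connector's round. No edge leaving the connector has been requested since then, so its working set number is at most $r+1$.

We charge weight $N$ for the gap in P1, for each request of P2, and for the first request of each attaching edge in a round. These are seven requests per round.

A request that repeats a pair within a round has working set number at most $S+r+3$. There are at most $S+r$ such requests. The requests considered so far therefore have expected weight $O(N+r^2\log^2r)=O(N)$ per round.

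It remains to consider the first test of a star edge or connector edge in a round. Its window starts no earlier than the current connector's turn in P1. The window therefore omits the gaps of all earlier connectors. Later connectors have not yet been attached. So the relevant component lies within the two stars and the at most $2k$ connectors attached to them in this phase. The weight is thus $O(\log(kr))=O(\log k)$. The expected number of star tests is $2(H_r-1)$.

Most first tests of connector edges weigh less. Let $c_j=\min\{j-1,r-j\}$. In P1, the $c_j$ outermost edges on each side of $f_j$ precede $f_j$. Suppose that when $f_j$ is first tested, one of these edges on each side is still untested. Then its working set lies inside the connector, and its weight is $O(\log r)$. By symmetry, the probability that $f_j$ is first tested without this protection is at most $2/(c_j+1)$. These probabilities sum to at most $4H_r$.

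Altogether, the expected weight per round is

$$O(N+\log r\cdot\log k).\tag{1}$$

*The routing cost.* Let $\Delta$ be the average distance between a leaf of $a$ and a leaf of $a'$ at the start of the round. More than $h/2$ hubs are always available, so Lemma 1 gives $\mathbb E\Delta\ge N/5$. Let $M$ be the number of migrations during the round. Each migration changes the average leaf-to-leaf distance by at most $N/k$.

Condition on the history before a test, and suppose $M'$ migrations have occurred so far in the round. By the triangle inequality, the expected cost of the test is at least $(\Delta-NM'/k)/(r+4)$. The variable $S$ is independent of $\Delta$. Given the history up to any migration, the expected number of later tests in the round is at most $\mathbb ES$. So the round has expected routing cost at least

$$(H_r-1)\left(\frac N5-\frac Nk\,\mathbb EM\right).$$

By the migration budget, the average of $\mathbb EM$ over all rounds is at most $\mu\cdot o(N)\le k/10$. The average routing cost per round is therefore $\Omega(N\log r)$. Dividing by (1) gives $R=\Omega(\min\{\log N,\ N/\log k\})$. The theorem follows because $\log k=O(\log\mu+\log N)$. ∎

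**Theorem 2 (Small Budget Theorem).** *For $\mu\ge2$, every $(R,\mu)$-algorithm has $R=\Omega(\log n/(\mu+\log\log n))$.*

*Proof.* We may assume $\mu\le N/200$. Let $q=60\lceil\mu\rceil$, and let $h$ be the power of two in $(n/(4N),\,n/(2N)]$. Take $h$ disjoint stars with $N$ leaves each. There are $L=hN>n/4$ leaves, and $2^q\le h$.

A phase begins by requesting every star edge and declaring each star a *group*. It continues with $q$ stages. Each stage pairs the groups by a uniform perfect matching and names one hub in each pair its *leader*. The stage then makes $\lceil L/q\rceil$ tests, after which paired groups merge.

A test chooses a uniform leaf $x$ and a uniform leaf $y$ of the partner group. It requests a uniform edge of the path from $x$ through its hub, the leader and the hub of $y$, to $y$. This path has at most four edges. A phase has at most $3L$ requests.

Each stage uses at most $h$ distinct hub-to-hub edges. Their first requests in each stage weigh at most $qhN=qL$ per phase. The window of any other request contains hub-to-hub edges from only one phase, so its working set number is at most $2^q(N+1)$. A phase therefore weighs $O(L(q+\log N))$.

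In the configuration at the start of a stage, Lemma 1 gives $\mathbb E\,d(x,y)\ge N/5$. Given the matching, $x$ and $y$ are each uniform leaves, so a migration changes the average of $d(x,y)$ by at most $2N/L$. A stage with $M$ migrations thus has expected routing cost at least

$$\frac14\left\lceil \frac Lq\right\rceil\left(\frac N5-\frac{2N}{L}\,\mathbb EM\right).$$

The limiting average of $\mathbb EM$ over stages is at most $3\mu L/q\le L/20$. So a phase costs $\Omega(LN)$ on average, and the theorem follows. ∎

## 4 Proposed Algorithm

### 4.1 Algorithm Overview and Notation

Let $J$ be the least integer with $2^{J+1}\ge N$. For each *level* $j$ with $0\le j<J$, put

$$b_j=2^{j+1},\qquad K_j=2^{b_j/2},$$

and put $b_J=N$. At level $j$, a *labeling procedure* gives each node a label that is held by at most $K_j$ nodes. This label determines coordinates $b_j+1,\dots,b_{j+1}$ of the node's preferred position. A *placement procedure* resolves collisions between the preferences.

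### 4.2 Challenges and Key Idea

The natural choice is one label for each small component of recent requests. But a single request can join two large components, and the next few can separate them again. Relabeling one side each time is too expensive. Some recent pairs must be left apart, and we do not know which pairs will be requested again.

SoftHypes gives each node a probability distribution over labels. Each recent edge has a *tolerance*, which bounds the distance between the distributions at its ends. When the tolerance is exceeded, the edge pulls the two distributions slightly together and multiplies its tolerance by a factor just above one. An edge can pull only polylogarithmically many times before it is requested again, and this bounds the movement.

A tolerance ranges from $1/N$ to about $2$. The logarithm of this range is the source of the $\log\log n$ factor.

The procedure combines multiplicative weights [10], exponentiated gradient steps [11], fixed-share mixing [12], and correlated rounding by exponential clocks [13, 14].

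### 4.3 The Labeling Procedure

Fix a size limit $K$ with $2\le K<n$. Put $\eta=1/(2N)$ and $\delta=N^{-5}$. The procedure maintains:

- a graph $F$ on the nodes, with a tolerance $y_f$ on each edge $f$;
- a finite label set $\Lambda_Z$ for each component $Z$ of $F$, with different components having disjoint sets;
- a probability distribution $\varphi_x$ on $\Lambda_Z$ for each $x\in Z$.

Initially $F$ has no edges, and each node has a single label of its own. The *mass* of a label $\lambda$ in a node set $Z$ is $\sum_{x\in Z}\varphi_x(\lambda)$. A *fresh* label is one never used before.

**Algorithm 1.** On request $e=\{u,v\}$:

1. **Join.** Add $e$ to $F$ if it is absent, and set $y_e=1/N$. If two components merge, unite their label sets.

2. **Split.** While a component has more than $K$ nodes, delete its least recently requested edge. Whenever a deletion separates a component into two sides, do the following.
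   - *Rename.* Each label stays with the side where it has more mass, with ties broken by a fixed rule. On the other side it is replaced by its own fresh label.
   - *Pool.* On each side, all labels of mass less than $n^{-3}$ are merged into one fresh label.

3. **Mix.** Let $Z$ be the component containing $e$. For each $x\in Z$, set $\varphi_x\leftarrow(1-\frac1n)\varphi_x+\frac1n\,\mathrm{Uniform}(\Lambda_Z)$.

4. **Repair.** While some edge $f=\{x,z\}$ of $F$ has $\|\varphi_x-\varphi_z\|_1>y_f$, choose one by a fixed rule and perform a *step*. With $\xi(\lambda)=\operatorname{sign}(\varphi_x(\lambda)-\varphi_z(\lambda))$, set
$$\varphi_x(\lambda)\leftarrow\varphi_x(\lambda)e^{-\eta\xi(\lambda)},\qquad \varphi_z(\lambda)\leftarrow\varphi_z(\lambda)e^{\eta\xi(\lambda)},\qquad y_f\leftarrow(1+\delta)y_f,$$
and normalize both distributions.

Algorithm 1 is deterministic. To obtain actual labels, give each label $\lambda$ an independent exponential variable $\theta_\lambda$ of mean one. Node $x$ *holds* the label that minimizes $\theta_\lambda/\varphi_x(\lambda)$. All holders of a label lie in one component, so there are at most $K$ of them.

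We record three facts. First, Split never deletes the edge just requested, because $K\ge2$.

Second, Join and Pool maintain $|\Lambda_Z|\le|Z|(n^3+1)\le2n^4$. So immediately after Mix,

$$\ln\frac1{\varphi_x(\lambda)}\le\ln(2n^5)\le5N\qquad(x\in Z,\ \lambda\in\Lambda_Z).\tag{2}$$

Third, a step on $f$ requires $y_f<2$. Attribute each step to the latest request of its edge. Then the number of steps attributed to any request is at most

$$1+\frac{\ln(2N)}{\ln(1+\delta)}\ \le\ \nu:=\frac{3\ln(2N)}{\delta}.\tag{3}$$

In particular, Repair terminates.

### 4.4 The Placement Procedure

SoftHypes runs Algorithm 1 at each level $j$ with $K=K_j$. Every level-$j$ label receives an independent uniform string of $b_{j+1}-b_j$ bits. The strings of the labels held by $x$ form its *address*, which specifies coordinates $3,\dots,N$. We also fix an independent uniform ordering of the nodes.

For $0\le j\le J$, a *$j$-bin* is a subtree of height $b_j$. A node is *native* to the one $j$-bin that agrees with its address. For $j<J$, the node *overflows at level $j$* if it is not among the first $2^{b_j}$ natives of that bin in the fixed ordering.

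If a node overflows at no level, its *range* is its native $0$-bin. Otherwise its range is its native $(j+1)$-bin, where $j$ is the highest level at which it overflows.

Every node is kept inside its range. When ranges change, we remove the affected nodes and reinsert them one at a time. A node takes a free position in its range if there is one. Otherwise it displaces an occupant whose range is strictly larger, and that occupant is reinserted in the same way. This rule is in the spirit of pecking-order scheduling [15]. The initial placement costs at most $n$ migrations.

## 5 Analysis

We first reduce the problem to the behavior of the labels.

**Lemma 2 (Placement Lemma).** *Suppose the labels are chosen independently of the strings and the ordering, and each level-$j$ label has at most $K_j$ holders. Then placement is always possible, and each change of one node's label at one level causes $O(J^2)$ migrations. At any fixed time, for any fixed nodes $u,v$,*

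$$\mathbb E\,d_{Tree}(u,v)\le O(1)+\sum_{j<J}b_{j+1}\Pr[u,v\text{ hold different labels at level }j].$$

*Proof.* At most $|Q|$ nodes have their range inside a bin $Q$. This is clear for the whole cube. For a $j$-bin with $j<J$, such nodes are native to $Q$ and do not overflow at level $j$.

So if a node finds its range $Q$ full, some occupant has a range that is not inside $Q$. Bins are nested or disjoint, so that range strictly contains $Q$. An insertion therefore succeeds within $J+1$ moves. An address change alters the overflow status of at most two other nodes per level, so it changes at most $2J+1$ ranges. This proves the migration bound.

For the distance bound, condition on the labels, and fix a node $x$ and a level $j$. Let $B=2^{b_j}$, and let $X$ be the number of natives of the native $j$-bin of $x$. Put

$$\varepsilon=\sum_{j\le i<J}K_i2^{-b_i}=\sum_{j\le i<J}\frac1{K_i}\le\frac2{K_j}.$$

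Write $X=X'+X''$, where $X'$ counts the natives that share a label with $x$ at some level $i\ge j$. If $i$ is the lowest such level for a node, that node is native with probability at most $2^{b_j-b_i}$. Hence $\mathbb EX'\le\varepsilon B$.

Every other node is native with probability $B/n$, so $\mathbb EX''\le B$. For two such nodes, the events are independent unless the nodes share a label at some level $i\ge j$. If $i$ is the lowest shared level, both are native with probability at most $(B/n)2^{b_j-b_i}$. There are at most $nK_i$ ordered pairs of this kind, counting equal nodes under $i=j$. Hence $\operatorname{Var}X''\le\varepsilon B^2$.

The ordering is independent of the addresses, so

$$\Pr[x\text{ overflows at level }j]=\mathbb E\frac{(X-B)^+}{X}\le\frac{\mathbb E(X-B)^+}{B}\le\varepsilon+\sqrt\varepsilon=O(2^{-b_j/4}).$$

The expected height of the range of $x$ is therefore at most $2+\sum_jb_{j+1}\,O(2^{-b_j/4})=O(1)$.

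Finally, if $j$ is the highest level at which $u$ and $v$ hold different labels, they are native to the same $(j+1)$-bin. If there is no such level, they are native to the same $0$-bin. The bound follows from the triangle inequality. ∎

For Lemmas 3 to 6, fix $\sigma$ and one instance of Algorithm 1 with size limit $K$. The next lemma is standard [13, 14].

**Lemma 3 (Rounding Lemma).** *Two fixed distributions $\varphi,\varphi'$ select different labels with probability at most $\|\varphi-\varphi'\|_1$.*

*Proof.* Let $\alpha$ and $\gamma$ be their pointwise minimum and maximum, and let $\tau=\frac12\|\varphi-\varphi'\|_1$. Both select $\lambda$ if $\theta_\lambda/\alpha(\lambda)<\theta_{\lambda'}/\gamma(\lambda')$ for all $\lambda'\ne\lambda$. This event has probability at least $\alpha(\lambda)/\|\gamma\|_1$. Summing over $\lambda$ gives $(1-\tau)/(1+\tau)\ge1-2\tau$. ∎

**Lemma 4 (Movement Lemma).** *The expected total number of changes of held labels is $O(mN^5\log N)$.*

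*Proof.* By Lemma 3, it suffices to bound the total $\ell_1$ movement of the distributions. Let $g(z)=z\ln z$, with $g(0)=0$, and let $M_\lambda$ be the total mass of $\lambda$. Define

$$\Upsilon=\sum_\lambda g(M_\lambda)-2\sum_{x,\lambda}g(\varphi_x(\lambda)).$$

Initially $\Upsilon=0$. Since $\sum_xg(\varphi_x(\lambda))\le\min\{0,g(M_\lambda)\}$, we always have $\Upsilon\ge0$.

*Mix and Repair.* A Mix causes total movement at most $2$, and a step causes movement $O(1/N)$. The function $g$ is $O(N)$-Lipschitz on $[n^{-7},n]$ and has absolute value $O(n^{-6})$ on $[0,n^{-7}]$. Only $O(n^5)$ terms of $\Upsilon$ change in one operation. So a Mix changes $\Upsilon$ by $O(N)$, and a step changes it by $O(1)$. By (3), these operations contribute $O(m\nu)$ in total, both to the movement and to $\Upsilon$.

*Rename.* Suppose a label has masses $M_1\ge M_2$ on the two sides. The movement is $2M_2$, and

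$$\Delta\Upsilon=g(M_1)+g(M_2)-g(M_1+M_2)\le-M_2\ln2 .$$

So the movement is at most $-3\Delta\Upsilon$.

*Pool.* Let $A$ be the set of pooled labels, let $p_x=\sum_{\lambda\in A}\varphi_x(\lambda)$, and let $p=\sum_xp_x$. The movement is $2p$. Convexity gives $\sum_xg(p_x)\ge g(p)-p\ln n$. Hence

$$\begin{aligned}
\Delta\Upsilon&=g(p)-\sum_{\lambda\in A}g(M_\lambda)-2\sum_xg(p_x)+2\sum_{x}\sum_{\lambda\in A}g(\varphi_x(\lambda))\\
&\le-g(p)+2p\ln n+\sum_{\lambda\in A}g(M_\lambda)\ \le\ 1-p\ln n .
\end{aligned}$$

The last inequality uses $M_\lambda<n^{-3}$. So the movement is at most $3(1-\Delta\Upsilon)$.

There are at most $m$ deletions and hence at most $2m$ poolings. Since $\Upsilon\ge0$, the net decrease of $\Upsilon$ during Rename and Pool is $O(m\nu)$. The total movement is therefore $O(m\nu)=O(mN^5\log N)$. ∎

To bound the routing cost, we compare the distributions with partitions chosen in hindsight.

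**Definition (*Safe Request*).** Request $s$ is *safe* if its pair is requested again, next at time $s^+$, and $T_{s^+}\le K$. Its *lifetime* is $I_s=\{s,\dots,s^+-1\}$.

Let $U$ be the number of requests with $T_t>K$. The map $s\mapsto s^+$ is a bijection from the safe requests to the requests with $T_t\le K$. So exactly $U$ requests are unsafe. Let $F_t$ denote $F$ after request $t$.

**Lemma 5 (Hindsight Lemma).** *There are partitions $\mathcal P_0,\dots,\mathcal P_m$ of the nodes, with $\mathcal P_0$ consisting of singletons, that have the following properties.*

*(a) If $s$ is safe and $t\in I_s$, then both ends of $\sigma_s$ lie in one class of $\mathcal P_t$.*

*(b) Every class of $\mathcal P_t$ lies in one component of $F_t$.*

*(c) $\mathcal P_t$ is obtained from $\mathcal P_{t-1}$ by a refinement followed by pairwise merges. All these merges take place inside a class of $\mathcal P_t$ that contains $\sigma_t$.*

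*(d) Summed over all merges, the size of the smaller merged class is at most $11mN^2$.*

*Proof.* We use a dyadic decomposition of time, a device familiar from offline dynamic connectivity. A *block* is a set of times $\{i2^\ell+1,\dots,(i+1)2^\ell\}$ with $i\ge0$ and $0\le\ell\le N$.

For a block $D$, let $\Gamma_D(t)$ be the graph formed by the safe requests $s\le t$ whose lifetimes meet $D$. Call a component of $\Gamma_D(t)$ *anchored* if one of the requests forming it has $I_s\supseteq D$.

The blocks containing $t$ are nested, and so are their graphs. Their anchored components are therefore nested or disjoint as node sets. Let $\mathcal P_t$ consist of the maximal ones, together with singletons for the remaining nodes.

*(a)* Take $D=\{t\}$.

*(b)* Let $C$ be an anchored component of $\Gamma_D(t)$, where $t\in D$. Among the requests forming $C$ whose lifetimes contain $t$, let $s$ be the earliest. Since $C$ is anchored, $s\le\min D$.

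Consider any request $s'$ forming $C$. If $t\in I_{s'}$, then $s'\ge s$. Otherwise its lifetime meets $D$ and ends before $t$, so its pair is requested again during $[\min D,t]$. In both cases the edge $\sigma_{s'}$ is requested during $[s,t]$. Thus $C$ is connected in $G[s,t]$.

Suppose an edge $f$ of $C$ is absent from $F_t$. Then it was deleted after a request for it in $[s,t]$. At that moment $f$ was the least recently requested edge of a connected graph with more than $K$ nodes. That graph lies in $G[s,t]$, where it is connected to $\sigma_s$ through $C$. Since $t<s^+$, this gives $T_{s^+}>K$, a contradiction.

*(c)* Define $\mathcal P_t^-$ in the same way as $\mathcal P_t$, using the blocks $D\ni t$ but the graphs $\Gamma_D(t-1)$. We claim that $\mathcal P^-_t$ refines $\mathcal P_{t-1}$. If $t-1\in D$, an anchored component of $\Gamma_D(t-1)$ lies in a class of $\mathcal P_{t-1}$ by definition. If $t=\min D$, every request forming $\Gamma_D(t-1)$ has $t-1$ in its lifetime, and (a) applies.

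Passing from $\mathcal P_t^-$ to $\mathcal P_t$ adds at most the request $t$ to these graphs. It can only create or enlarge anchored components that contain $\sigma_t$. This proves (c).

*(d)* Suppose a class $C$ of $\mathcal P_{t-1}$ is split in $\mathcal P_t^-$. Let $D\ni t-1$ be the largest block for which $C$ is an anchored component of $\Gamma_D(t-1)$. Then $D$ ends at $t-1$, since otherwise $C$ would survive. Charge the pair $(x,D)$ for each $x\in C$. No pair is charged twice.

Blocks of length $n$ receive at most $n\cdot(m/n)=m$ charges. Suppose instead that $D$ has a parent block $D'$. The node $x$ is an end of a safe request $s\le t-1$ whose lifetime meets $D$.

This lifetime cannot contain $D'$. If it did, the component of $x$ in $\Gamma_{D'}(t-1)$ would be anchored and would contain $C$. By the maximality of $C$ it would equal $C$, contradicting the choice of $D$.

So $D'$ contains an endpoint of $I_s$. For a given $s$, this leaves at most $2N$ choices of $D'$, two choices of $D$ for each, and two choices of $x$. The split classes therefore have total size at most $(8N+1)m$.

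Now consider $\sum_C|C|\log|C|$, which starts at zero. A merge raises it by at least the size of the smaller class. Splitting $C$ lowers it by at most $|C|N$. Its final value is at most $2mN$, since only requested nodes lie in non-singleton classes. The sum in (d) is thus at most $(8N+3)mN\le11mN^2$. ∎

**Lemma 6 (Separation Lemma).** *The expected number of requests whose ends hold different labels on arrival is $O(U\log N+m/N)$. The same bound holds if the labels are compared just after each request is processed.*

*Proof.* Let $\mathrm{KL}$ denote relative entropy with natural logarithms. For a class $C$, define

$$\Psi(C)=\min_q\sum_{x\in C}\mathrm{KL}(q\,\|\,\varphi_x),$$

where $q$ ranges over distributions on the current labels. Let $\Psi\ge0$ be the sum over all classes. Initially $\Psi=0$.

At time $t$ we account for events in this order: the refinement of Lemma 5(c), then Join, Split and Mix, then the merges of Lemma 5(c), and finally Repair.

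*Refinement, Join, Split and Mix.* Refinement cannot increase $\Psi$. By Lemma 5(b) and (c), each resulting class lies in a component of $F_t$, so Split never separates it. Each Rename, Pool and Mix therefore applies one stochastic map to all the distributions in a class. Apply the same map to $q$. The data-processing inequality shows that $\Psi$ does not increase.

*Merges.* These occur inside the component that has just been mixed. To merge $C'$ into a class $C$ with $|C|\ge|C'|$, keep the minimizer for $C$. By (2), $\Psi$ rises by at most $5N|C'|$. By Lemma 5(d), the total rise is at most $55mN^3$.

*Repair.* Consider a step on $f=\{x,z\}$. Let $q$ and $q'$ be the minimizers for the classes of $x$ and $z$, with $q=q'$ if the classes coincide. Keep them fixed during the step. By Hoeffding's lemma, the term for $x$ changes by

$$\eta\langle q,\xi\rangle+\ln\sum_\lambda\varphi_x(\lambda)e^{-\eta\xi(\lambda)}\ \le\ \eta\langle q-\varphi_x,\xi\rangle+\frac{\eta^2}2 .$$

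Likewise, the term for $z$ changes by at most $-\eta\langle q'-\varphi_z,\xi\rangle+\eta^2/2$. Before the step we have $\langle\varphi_x-\varphi_z,\xi\rangle=\|\varphi_x-\varphi_z\|_1>y_f\ge2\eta$. Hence

$$\Delta\Psi\le\eta\langle q-q',\xi\rangle-\frac{\eta\,y_f}{2}.$$

If the step is attributed to a safe request, then $q=q'$ by Lemma 5(a), and the first term vanishes. There are at most $\nu U$ other steps, and for each of them the first term is at most $2\eta$.

Summing over the whole execution and using $\Psi\ge0$ gives

$$\frac\eta2\sum_{\text{steps}}y_f\le2\eta\nu U+55mN^3 .$$

A step raises a tolerance by $\delta y_f$. So the total of all tolerance increases is

$$\delta\sum_{\text{steps}}y_f\ \le\ 4\delta\nu U+220\,\delta mN^4\ =\ 12\,U\ln(2N)+\frac{220\,m}{N}.\tag{4}$$

If $T_t\le K$, the edge $\sigma_t$ is still in $F$ on arrival, because its deletion would have exhibited more than $K$ nodes in its working set. By Lemma 3, its ends hold different labels with probability at most its tolerance. That tolerance is $1/N$ plus the increases attributed to the previous request of the pair. Each increase is counted at most once. Adding the $U$ remaining requests and applying (4) proves the first claim.

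Just after request $t$, the edge $\sigma_t$ is always in $F$. Its tolerance is $1/N$ plus increases attributed to request $t$. So (4) also gives the second claim. ∎

**Theorem 3 (Routing Theorem).** *SoftHypes is an $(O(\log\log n),\ \log^6n)$-algorithm. On every sequence $\sigma$ fixed in advance, its expected routing cost is $O(\log\log n)\cdot WS(\sigma)$, even when measured in tree distance.*

*Proof.* There are $J=O(\log N)$ levels. By Lemmas 2 and 4, the expected number of migrations after the initial placement is $O(mN^5\log^4N)$. This is at most $mN^6$ for large $n$.

The choice of levels gives, for every $T\ge2$,

$$\sum_{j<J}b_{j+1}\le3N,\qquad\sum_{j:\,K_j<T}b_{j+1}\le8\log T.\tag{5}$$

Let $U_j$ be the number of requests with $T_t>K_j$. By Lemmas 2 and 6 and by (5), the expected routing cost is at most

$$O(m)+\sum_{j<J}b_{j+1}\cdot O\left(U_j\log N+\frac mN\right)=O(m)+O(\log N)\sum_t\log T_t .$$

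Since $m\le WS(\sigma)$, this is $O(\log N)\cdot WS(\sigma)$. ∎

## 6 EagerHypes: An Algorithm for Large Budgets

With a large budget, whole components can be relabeled. Let $K^*=\lfloor\sqrt\mu\rfloor$. At level $j$, EagerHypes maintains the graph $F$ of Algorithm 1 with $K=\min\{K_j,K^*\}$. It keeps no distributions and uses one label per component.

After a request $\{u,v\}$, every component inside the union of the former components of $u$ and $v$ receives a fresh label. Nodes are placed as in Section 4.4.

**Theorem 4 (Optimality Theorem).** *For $\log^6n\le\mu\le n$, the infimum of the values $R$ for which an $(R,\mu)$-algorithm exists is*

$$\Theta\left(\min\left\{\log\log n,\ \frac{\log n}{\log\mu}\right\}\right).$$

*Proof.* By Theorems 1 and 3, it suffices to show that EagerHypes is an $(O(N/\log\mu),\mu)$-algorithm.

A request changes the labels of at most $2K^*$ nodes per level. By Lemma 2, it causes $O(\sqrt\mu\log^3N)\le\mu$ migrations.

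The ends of request $t$ hold different labels at level $j$ only if $T_t>\min\{K_j,K^*\}$. If $T_t\le K^*$, then Lemma 2 and (5) bound the expected routing cost by $O(\log T_t)$. Otherwise the cost is at most $N\le(N/\log K^*)\log T_t$. ∎

**Remark (*Direct links*).** Both algorithms can meet the requirement of [1] that $u$ and $v$ finish in a subtree of size two. After each transformation, swap $v$ with the other occupant of the height-one subtree of $u$. Undo this swap at the start of the next transformation.

This adds at most four migrations per request. It raises the next routing cost by at most twice the tree distance between $u$ and $v$ just before the swap. For SoftHypes, Lemma 2 and the second claim of Lemma 6 bound the expected sum of these distances by $O(\log N)\cdot WS(\sigma)$. For EagerHypes, each has expectation $O(1)$ by Lemma 2.

## 7 Conclusion

We have determined, up to constant factors, how closely a self-adjusting hypercube can follow the working set bound for every migration budget from $\log^6n$ to $n$. Polynomially large transformations, such as those of DyHypes, are unavoidable for a constant factor. This also gives an $n^{\Omega(1)}$ lower bound on the amortized number of messages of any constant-factor protocol in which each migrating node sends or receives a message. Accepting a factor of $O(\log\log n)$ reduces the movement to polylogarithmic.

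Three questions remain open. The least budget that achieves the factor $O(\log\log n)$ is known only to lie between $\Omega(\log n/\log\log n)$ and $\log^6n$. We do not know whether a deterministic algorithm can match the trade-off in Hamming distance. We also do not know whether SoftHypes has a distributed implementation with polylogarithmic memory and control traffic.
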